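# MONTE CARLO ERROR OF A HYBRID STRATEGY FOR A CUMULATIVE PROBIT MODEL

Claude

*Autonomous unpublished manuscript*

Kamatani (2014c) proved that his HPX-DA-MH procedure for the cumulative probit model is locally non-degenerate, and left its local consistency open. We obtain error bounds in the same setting: a correctly specified model of fixed dimension, bounded covariates of full rank, a truncated standard normal prior, and an initial value drawn from the posterior. One extra conditional draw makes the procedure exactly reversible. For bounded integrands, its mean squared error after $M$ iterations is then of order $1/M$, simultaneously for all $M$, with a constant that is tight in the sample size $n$. Without the extra draw, the bound is of order $1/M+M/n$. We also show that, with an intercept and at least four categories, the spectral gap of the reversible procedure is at most of order $(\log n)/n$ on a non-empty open set of true parameters.

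*Key words and phrases:* Data augmentation, local consistency, Markov chain, ordinal response, weak Poincaré inequality.

## 1. Introduction

The cumulative probit model relates an ordinal response $y\in\{1,\dots,c\}$ to a covariate $x\in\mathbb R^p$ through

$$P(y\le j\mid x)=\Phi(\alpha_j+\beta^tx),\qquad 0=\alpha_1<\dots<\alpha_{c-1}<\alpha_c=\infty. \tag{1.1}$$

The posterior $\pi$ of $\theta=(\alpha,\beta)$ is often explored by the data-augmentation (DA) procedure of Albert and Chib (1993), or by its parameter-expanded version, PX-DA (Liu and Wu (1999), Liu and Sabatti (2000)). When $c\ge4$, both leave some function of the cutpoints asymptotically frozen on the scale of the posterior (Kamatani (2014b)).

Kamatani (2014c) therefore introduced the hybrid PX-DA Metropolis-Hastings (HPX-DA-MH) procedure. It merges two adjacent categories, performs a PX-DA step in the smaller model, and accepts or rejects the result. His main result, Proposition 3.4, is local non-degeneracy: no non-constant smooth function of $\theta$ is frozen. This gives no control of the error

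$$\mathrm{MSE}_M(f)=E\Big[\Big(\frac1M\sum_{m=0}^{M-1}f(\theta_m)-\pi(f)\Big)^2\Big],\qquad\theta_0\sim\pi, \tag{1.2}$$

where the data are held fixed. He suggested that the procedure should also be locally consistent, meaning that the error for rescaled test functions vanishes whenever $M=M_n\to\infty$.

One point of construction has to be settled first. The acceptance probability is designed for a reversible proposal, but the PX-DA step, in the order written there, need not be reversible (Remark 1). One more conditional draw repairs this. We treat both the repaired and the original procedure. Under the assumptions of Kamatani (2014c), recalled in Subsection 3.1, we prove the following.

1. For the reversible procedure, $\sup_M\sup_{|f|\le1}M\cdot\mathrm{MSE}_M(f)$ is tight as $n\to\infty$. Thus it is locally consistent, at the rate of independent sampling. Autocovariances of bounded functions are $O(m^{-\kappa})$ for some $\kappa>1$, again with a tight constant.
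2. For the original procedure, the error for $|f|\le1$ is $O(1/M+M/n)$, with a constant that is tight under the prior predictive law. It is therefore consistent whenever $1\ll M_n\ll n$. We do not assume that it preserves $\pi$, and we make no claim about longer runs.
3. With an intercept and $c\ge4$, the polynomial decay in the first result cannot in general be replaced by a geometric decay uniform in $n$. On an open set of true parameters the spectral gap is $O_P(n^{-1}\log n)$.

Quantitative results for probit DA procedures were given by Qin and Hobert (2019), Lee and Zhang (2024) and Ascolani and Zanella (2025). They concern regression coefficients and do not cover the present cutpoint moves. Kim and Rao (2026) study when a Metropolis-Hastings kernel inherits a spectral gap from its proposal. By the third result, a spectral gap bound cannot yield the first.

We use instead weak Poincaré inequalities (Röckner and Wang (2001), Andrieu *et al.* (2022a)). See also Andrieu and Power (2026) for chains that locally dominate a random walk. The main new estimate says, roughly, that where the posterior density has fallen by a factor $e^{-t}$, a short move is still proposed and accepted with probability at least of order $e^{-(1-\eta)t}$, for some $\eta>0$. It comes from a strict form of the EM inequality of Dempster *et al.* (1977). A connection between the rates of EM and DA was studied by Sahu and Roberts (1999).

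Section 2 collects general facts. Section 3 proves the error bounds, and Section 4 proves that the spectral gap can vanish.

## 2. Some properties of reversible procedures

A $\pi$-reversible kernel $K$ is *positive* if $\langle f,Kf\rangle_\pi\ge0$ for all $f\in L^2(\pi)$. Variances and the norms $\|\cdot\|_q$ refer to $\pi$. Put

$$\mathcal E(f)=\frac12\iint(f(\theta')-f(\theta))^2\,\pi(d\theta)K(\theta,d\theta'),\qquad \operatorname{gap}(K)=\inf_{\operatorname{Var}f>0}\frac{\mathcal E(f)}{\operatorname{Var}f}.$$

The three lemmas below are standard. The first is a special case of the theory in Andrieu *et al.* (2022a).

**LEMMA 2.1 (Polynomial decay).** *Let $K$ be reversible and positive. Suppose that $0<a<b$ and that, for all bounded $f$ and all $t\ge1$,*

$$\operatorname{Var}f\le C\big(e^{at}\mathcal E(f)+e^{-bt}\|f\|_\infty^2\big). \tag{2.1}$$

*Let $\kappa=b/a$ and $2\kappa/(\kappa-1)<q\le\infty$. Then, with $C'$ depending only on $C,a,b,q$,*

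$$\operatorname{Var}(K^mf)\le C'm^{-\kappa}\|f\|_\infty^2,\qquad \frac{\operatorname{Var}f}M\le\mathrm{MSE}_M(f)\le\frac{C'\|f\|_q^2}M\qquad(m,M\ge1).$$

PROOF. For a suitable $C_1$, (2.1) gives $\operatorname{Var}f\le s\mathcal E(f)+C_1s^{-\kappa}\|f\|^2_\infty$ for all $s>0$, small $s$ being trivial. Let $\|f\|_\infty=1$ and $v_m=\operatorname{Var}(K^mf)$. Positivity gives $\mathcal E(K^mf)\le v_m-v_{m+1}$. Choosing $C_1s^{-\kappa}=v_m/2$, we get $v_m-v_{m+1}\ge v_m^{1+1/\kappa}/C_2$. By convexity, $v_{m+1}^{-1/\kappa}-v_m^{-1/\kappa}\ge1/(\kappa C_2)$ while $v_{m+1}>0$. This proves the first bound.

The operator $K^m-\pi$ is also a contraction of $L^2(\pi)$. Riesz-Thorin interpolation therefore bounds $\operatorname{Var}(K^mf)$ by a multiple of $m^{-\kappa(1-2/q)}\|f\|_q^2$, which is summable. The lag $m$ autocovariance lies between $0$ and $\operatorname{Var}(K^{\lfloor m/2\rfloor}f)$. Expanding (1.2) finishes the proof. $\square$

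**LEMMA 2.2 (Positive proposals; cf. Rudolf and Ullrich (2013)).** *Let $Q$ be reversible and positive for $\nu$, and let $\pi\propto r\nu$. The kernel that proposes from $Q$ and accepts with probability $\min\{1,r(\theta')/r(\theta)\}$ is reversible and positive for $\pi$.*

PROOF. Up to normalization, accepted moves have the measure

$$\int_0^\infty 1_{\{r(\theta)>s\}}1_{\{r(\theta')>s\}}\,ds\ \nu(d\theta)Q(\theta,d\theta').$$

For each $s$ this defines a symmetric non-negative form. Rejection contributes multiplication by a non-negative function. $\square$

**LEMMA 2.3 (Change of kernel).** *Let $K$ preserve $\pi$. Let $K^\dagger$ be any kernel, with error $\mathrm{MSE}^\dagger_M$ defined by (1.2). Put $\mathcal D=\int\mathrm{KL}(K(\theta,\cdot)\,\|\,K^\dagger(\theta,\cdot))\,\pi(d\theta)$, where $\mathrm{KL}$ is the Kullback-Leibler divergence. Then*

$$\mathrm{MSE}_M^\dagger(f)\le2\,\mathrm{MSE}_M(f)+8M\mathcal D\|f\|_\infty^2.$$

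PROOF. Let $g,g^\dagger$ be densities of the two laws of $(\theta_0,\dots,\theta_{M-1})$. The chain rule and the stationarity of $K$ give

$$\int(\sqrt g-\sqrt{g^\dagger})^2\le\mathrm{KL}(g\|g^\dagger)\le M\mathcal D.$$

Now use $g^\dagger\le2g+2(\sqrt g-\sqrt{g^\dagger})^2$, and the fact that the squared error is at most $4\|f\|_\infty^2$. $\square$

## 3. Application to a cumulative probit model

### 3.1. The model and the two procedures

Fix $c\ge3$ and $p\ge1$. Put $J=\{2,\dots,c-1\}$, $d=p+c-2$ and $\alpha_0=-\infty$. Let $\Theta\subset\mathbb R^d$ be the open cone defined by (1.1). The following assumptions are in force throughout.

- The observations $(x^i,y^i)$, $i\le n$, are i.i.d. from (1.1).
- The law $G$ of $x$ has a compact support that spans $\mathbb R^p$.
- The prior is the standard normal distribution truncated to $\Theta$.

Write $P_{\theta^\circ}$ for the law of the data at the true value $\theta^\circ$, and $P_n$ for its average over the prior. The design matrix is $X$ and the posterior is $\pi$. A sequence $C_n$ of functions of the data is *tight* if $\lim_{B\to\infty}\limsup_nP(C_n>B)=0$.

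For $k\in J$, the model $\mathcal M_k$ merges categories $k$ and $k+1$. Let $\mathcal M_c$ be the full model. The parameter $\theta^k$ of $\mathcal M_k$ consists of $\beta$ and the $\alpha_j$ with $j\in J_k=J\setminus\{k\}$. It has dimension $d_k$, and is given the standard normal prior truncated to its ordered cone.

Let $\ell_k$ be the log likelihood of $\mathcal M_k$, also viewed as a function of $\theta$. Each $\ell_k$ is concave (Pratt (1981)). Put $\ell=\ell_c$, and set $r_k=e^{\ell-\ell_k}$ on $\Theta$ and $r_k=0$ elsewhere. Thus $r_k$ is the conditional likelihood of the responses given the merged responses.

Call $z\in\mathbb R^n$ *compatible* with $\theta^k$ if every $z^i$ lies between the two cutpoints of its category in $\mathcal M_k$. The augmented posterior $\Pi_k$ has density proportional to $e^{-W/2}$ on the cone of compatible pairs, where

$$W(\theta^k,z)=|z+X\beta|^2+|\theta^k|^2.$$

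With $N=n+d_k$, consider the following steps from the current value $\theta$.

- (a) Draw $z\sim\Pi_k(\cdot\mid\theta^k)$.
- (b) Draw $\theta^*\sim\Pi_k(\cdot\mid z)$.
- (c) Draw $\gamma>0$ so that $\gamma^2W(\theta^*,z)$ is an independent $\chi^2_N$ variable.
- (d) Draw $\theta'\sim\Pi_k(\cdot\mid\gamma z)$.

The kernel $Q_k^\dagger$ proposes $\gamma\theta^*$, and $Q_k$ proposes $\theta'$. For $k\in J$, the unchanged $\alpha_k$ is attached to the proposal.

One iteration chooses $k$ uniformly from $\{2,\dots,c\}$, generates a proposal $\tilde\theta$, and accepts it with probability $\min\{1,r_k(\tilde\theta)/r_k(\theta)\}$. With $Q_k^\dagger$ this is the original HPX-DA-MH kernel $K^\dagger$. With $Q_k$ we call it $K$.

If no category is empty, then under $\Pi_k(\cdot\mid z)$ the following are independent:

$$\beta\sim N(\hat b,A^{-1}),\qquad\alpha_j\sim N(0,1)\text{ truncated to }[z_j^-,z_j^+]\quad(j\in J_k). \tag{3.1}$$

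Here $A=I_p+X^tX$, and $\hat b=-A^{-1}X^tz$ minimizes $S(b)=|z+Xb|^2+|b|^2$. The numbers $z_j^-$ and $z_j^+$ are the nearest latent values below and above cutpoint $j$. Step (d) only rescales $\hat b$ and $z_j^\pm$, so it needs no further pass through the data.

### 3.2. Comparison of the two procedures

The symmetric arrangement (b), (c), (d) follows the sandwich idea of Liu and Wu (1999) and Hobert and Marchev (2008).

**LEMMA 3.1.** *The kernel $K$ is reversible and positive for $\pi$.*

PROOF. Since $W$ is a positive definite quadratic form and the support is a cone, $W$ is $\chi^2_N$ under $\Pi_k$ and is independent of the ray through $(\theta^k,z)$. Thus $(\theta^*,z)\mapsto\gamma(\theta^*,z)$ acts on $L^2(\Pi_k)$ as the conditional expectation $P_{\rm ray}$ given that ray. Steps (b) and (d) act as the conditional expectation $P_z$.

Hence $Q_k$ is the compression of the positive self-adjoint operator $P_zP_{\rm ray}P_z$ to functions of $\theta^k$. This settles $k=c$. For $k\in J$, apply Lemma 2.2 with $\nu$ the product of the posterior of $\mathcal M_k$ and $N(0,1)$ for $\alpha_k$. $\square$

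*Remark 1.* The kernel $Q_k^\dagger$ need not be reversible. Take a binary submodel with $n=p=1$ and $x^1=y^1=1$. Then $\beta=(U+V)/\sqrt2$, where $U=-z/\sqrt2$ and $(U,V)$ is standard normal conditioned on $U>0$. Step (b) replaces $V$ by an independent copy $V'$. If $\phi$ is the angle of $(U,V')$, the output is $\tilde\beta=\chi(\cos\phi+\sin\phi)/\sqrt2$, with an independent radius $\chi$. The symmetry $V'\mapsto-V'$ gives $\operatorname{Cov}(\beta,\tilde\beta^2)=0$. However, $\operatorname{Cov}(\beta^2,\tilde\beta)$ is a positive multiple of $\operatorname{Cov}(\cos^2\phi,\cos\phi)>0$.

We shall use Theorem 2.9 of Fradelizi *et al.* (2016): if $g$ is a log-concave density on $\mathbb R^m$, then $v\mapsto v^m\int g^v$ is log-concave on $(0,\infty)$.

**LEMMA 3.2 (Effect of the extra draw).** *For $n\ge2$, the quantity $\mathcal D$ of Lemma 2.3 satisfies $E_{P_n}\mathcal D\le2cd/(n-1)$.*

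PROOF. Fix the data and $k$. Start (a)-(d) from the posterior of $\mathcal M_k$, and put $\vartheta=\theta'/\gamma$.

Given $z$, let $p_v$ be the density proportional to $e^{-vW(\cdot,z)/2}$ on the convex set of compatible parameters. Let $g(\gamma\mid\theta^*)$ be the density in (c), and let $\bar g$ be its average over $\theta^*\sim p_1$. Given $z$, the two proposals are the images under $(\gamma,\vartheta)\mapsto\gamma\vartheta$ of $\bar g(\gamma)p_{\gamma^2}(\vartheta)$ and $p_1(\vartheta)g(\gamma\mid\vartheta)$. The average divergence of $Q_k$ from $Q_k^\dagger$ is therefore at most

$$E\,\mathrm{KL}(p_{\gamma^2}\|p_1)+E\log\frac{\bar g(\gamma)}{g(\gamma\mid\theta^*)}+E\log\frac{g(\gamma\mid\theta^*)}{g(\gamma\mid\vartheta)}.$$

The second term is non-positive by Jensen's inequality. The third is zero, because $\gamma g(\gamma\mid\vartheta)$ is a fixed function of $\gamma^2W(\vartheta,z)$, and both $W(\gamma\theta^*,\gamma z)$ and $W(\theta',\gamma z)$ are $\chi^2_N$.

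For the first term, let $F(v)$ be the log normalizer of $p_v$. The function $F(v)+d_k\log v$ is concave by the quoted theorem, so

$$\mathrm{KL}(p_v\|p_1)=F(1)-F(v)-F'(v)(1-v)\le d_k(\log v+v^{-1}-1).$$

Since $\gamma^2$ is a ratio of independent $\chi^2_N$ variables, $E\log\gamma^2=0$ and $E\gamma^{-2}=N/(N-2)$. The first term is thus at most $2d_k/(N-2)\le2d/(n-1)$.

Finally, under $P_n$ a draw from $\pi$ and the data have the Bayesian joint law. The $\theta^k$-marginal of the full prior is at most $c-2$ times the prior of $\mathcal M_k$, as one sees by integrating out one of $c-2$ ordered half-normal variables. The same domination then holds for the joint law of $\theta^k$ and the merged data. Mixing over $k$ and applying the common acceptance rule cannot increase the divergence. $\square$

### 3.3. Estimates for the posterior

Fix $\theta^\circ\in\Theta$. There is $\lambda>0$ such that the following hold with $P_{\theta^\circ}$-probability tending to one.

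- **(A1)** Each category $j$ has at least $\lambda n$ observations, and $\sum_{y^i=j}x^i(x^i)^t\ge\lambda nI_p$.
- **(A2)** As a function of $\theta^k$, each $-\ell_k$ has Hessian at least $\lambda n$ times the identity on a fixed ball around the true value.
- **(A3)** $|z+X\beta|^2\ge\lambda n|\theta|^2$ for all compatible pairs in the full model.

Condition (A1) is the law of large numbers.

Condition (A2) follows from the uniform law of large numbers, since the Fisher information is non-singular. Indeed, a null direction $(a,b)$ satisfies $a_j+b^tx=0$ almost surely at every finite cutpoint of the model. As $a_1=0$, this forces $b=0$ and $a=0$.

For (A3), bound $n^{-1}|z+X\beta|^2$ below by $n^{-1}\sum_i\operatorname{dist}(-\beta^tx^i,[\alpha_{y^i-1},\alpha_{y^i}])^2$. This is homogeneous of degree two, and converges uniformly on the unit sphere of $\bar\Theta$ to a continuous limit. At a zero of the limit, categories $1$ and $c$ give $0\le\alpha_{c-1}\le-\beta^tx\le0$ almost surely, so $\theta=0$.

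Put $R=\max\{|\theta^\circ|+1,2/\sqrt\lambda\}$. In Lemma 3.4 we specify a compact convex set $\mathcal K\subset\Theta$ that contains $\theta^\circ$ and depends only on $(\theta^\circ,G,c)$. We also require:

- **(A4)** $\sup_{\theta\in\mathcal K}|\nabla\ell_k(\theta)-E_{\theta^\circ}\nabla\ell_k(\theta)|\le B\sqrt n$ for all $k$. In particular, $|\nabla\ell_k(\theta^\circ)|\le B\sqrt n$.

The scores form a bounded Lipschitz parametric class on $\mathcal K$, hence a Donsker class (van der Vaart (1998), Example 19.7). So (A4) has limiting probability arbitrarily close to one when $B$ is large.

Through Lemma 3.6, we fix data satisfying (A1)-(A4) and take $n$ large. Constants $C$, the constants in $O(\cdot)$, and the threshold for $n$ depend only on $(\theta^\circ,G,c,B)$ and on exponents fixed in the statements. Define

$$H(\theta)=\ell(\theta^\circ)-\ell(\theta)+\tfrac12(|\theta|^2-|\theta^\circ|^2),\qquad w(\theta)=1\wedge\min_{j\in J}(\alpha_j-\alpha_{j-1}),$$

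and $\Theta_t=\{\theta\in\Theta:|\theta|\le R,\ H(\theta)\le t\}$. Then $\pi\propto e^{-H}$ and $\Theta_t$ is convex. We also write $\pi$ for the posterior density.

**LEMMA 3.3.** *With a constant $C_1$ independent of $B$,*

$$H(\theta)\ge C^{-1}n\min\{|\theta-\theta^\circ|^2,|\theta-\theta^\circ|\}-C, \tag{3.2}$$

$$H(\theta)\ge\lambda n\log(1/w(\theta))-C_1n. \tag{3.3}$$

*Moreover, $\sup\ell_k\le\ell_k(\theta^\circ)+C$, $\sup\pi\le Cn^{d/2}$ and $\pi(\Theta_1)\ge C^{-1}$. For fixed $b\in(0,1)$, $\pi(H>t)\le Ce^{-bt}$. Each posterior moment of $\sqrt n|\theta-\theta^\circ|$ is bounded by a constant.*

PROOF. Taylor's formula with (A2) and (A4) gives a quadratic lower bound on the fixed ball, and convexity extends it linearly along rays. This proves (3.2), and likewise the bound on $\sup\ell_k$. The probability of a middle category is at most its width, so (A1) gives (3.3).

The Hessian of $H$ is $O(n)$ near $\theta^\circ$. Hence $H\le1$ on a ball of radius $C^{-1}n^{-1/2}$, and $\int e^{-H}\ge C^{-1}n^{-d/2}$. By (3.2), $\int e^{-sH}\le C_sn^{-d/2}$ for each $s>0$, and this remains true with a fixed power of $\sqrt n|\theta-\theta^\circ|$ inserted. The other claims follow, using $s=1-b$ for the tail bound. $\square$

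### 3.4. The probability of a short move

Fix $k$ and $\theta\in\Theta$ with $|\theta|\le R+1$. Let $\mathsf E$ and $\mathsf P$ refer to the simulation from $\theta$. The coordinates of $\zeta=z+X\beta$ are independent standard normal variables, truncated to intervals whose finite endpoints are bounded by a constant. They are therefore uniformly sub-Gaussian. Put

$$\mu=(X^tX)^{-1}X^t\mathsf E\zeta,\qquad\sigma^2=n^{-1}\mathsf E|\zeta-X\mu|^2,\qquad\psi(v)=v-1-\log v,$$

$$\Gamma_k(\theta)=\tfrac12|X\mu|^2+\tfrac n2\psi(\sigma^2).$$

The quantity $\Gamma_k$ is the gain in expected complete-data log likelihood in an EM step for location and scale.

**LEMMA 3.4 (A strict EM inequality).** *There is $\eta\in(0,1/2]$, depending only on $(\theta^\circ,G,c)$, such that $\Gamma_k(\theta)\le(1-\eta)H(\theta)+C$ whenever $|\theta|\le R+1$.*

PROOF. Up to (3.4), no constant depends on $B$ or $\mathcal K$. If $y^i=1$, then $\zeta^i$ is truncated to $(-\infty,\beta^tx^i]$ in every $\mathcal M_k$, so its variance is bounded below. By (A1),

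$$|\mu|\le C,\qquad C^{-1}\le\sigma^2\le C,\qquad\Gamma_k(\theta)\le C_0n.$$

Let

$$Y_i=\frac{(\zeta^i)^2}2-\frac{(\zeta^i-\mu^tx^i)^2}{2\sigma^2}-\log\sigma$$

be the log density ratio of $N(\mu^tx^i,\sigma^2)$ to $N(0,1)$ at $\zeta^i$. Since $\mathsf E|\zeta|^2=n\sigma^2+|X\mu|^2$, we have $\sum_i\mathsf EY_i=\Gamma_k(\theta)$. Also, $\mathsf Ee^{Y_i}$ is the ratio of the $i$th likelihood factor at $\bar\theta=(\alpha,\beta-\mu)/\sigma$ to that at $\theta$. Hence

$$\ell_k(\bar\theta)-\ell_k(\theta)=\Gamma_k(\theta)+\sum_i\log\mathsf Ee^{Y_i-\mathsf EY_i},$$

and every term in the sum is non-negative.

Up to a constant, $Y_i=a(\zeta^i)^2+b_i\zeta^i$, where $a=(1-\sigma^{-2})/2$ and $b_i=\mu^tx^i/\sigma^2$. These coefficients lie in a fixed compact rectangle in $\{a<1/2\}$ that contains the origin.

For $y^i=1$, the Hessian of the cumulant generating function of $((\zeta^i)^2,\zeta^i)$ is positive definite. It is continuous in the coefficients and the truncation point, so it is uniformly positive definite on the rectangle. The $i$th term is thus at least $C^{-1}(a^2+b_i^2)$, and by (A1) the sum is at least $C^{-1}n(a^2+|\mu|^2)$. On the other hand, $\Gamma_k(\theta)\le Cn(a^2+|\mu|^2)$. So, for some $\eta_1>0$,

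$$(1+\eta_1)\Gamma_k(\theta)\le\sup\ell_k-\ell_k(\theta). \tag{3.4}$$

Choose $0<\delta_*\le w(\theta^\circ)$ with $\lambda\log(1/\delta_*)\ge C_1+2C_0$, and set

$$\mathcal K=\{\theta\in\Theta:|\theta|\le R+1,\ w(\theta)\ge\delta_*\}.$$

If $\theta\notin\mathcal K$, then (3.3) gives $\Gamma_k(\theta)\le C_0n\le H(\theta)/2$.

Let $\theta\in\mathcal K$. Since $r_k$ is a conditional likelihood, $E_{\theta^\circ}\log(r_k(\theta)/r_k(\theta^\circ))\le0$. Integrating (A4) along the segment from $\theta^\circ$ gives $\log(r_k(\theta)/r_k(\theta^\circ))\le2B\sqrt n|\theta-\theta^\circ|$. As $\ell_k=\ell-\log r_k$, Lemma 3.3 yields

$$\sup\ell_k-\ell_k(\theta)\le H(\theta)+2B\sqrt n|\theta-\theta^\circ|+C\le(1+\eta_1/2)H(\theta)+C.$$

Because $H\ge-C$, the claim holds with $1-\eta=\max\{1/2,(1+\eta_1/2)/(1+\eta_1)\}$. $\square$

For $h=(a,b)\in\mathbb R^J\times\mathbb R^p$, write $\theta\oplus h=((\alpha_je^{a_j})_{j\in J},\beta+b)$. Let $e_j$ be the unit vector of $\alpha_j$, and put $v_k=\sum_{j\in J_k}e_j$.

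For $0<\omega\le1$, let $\nu_k$ be the law of $(sv_k+\xi,b)$, where all the following variables are independent. The scalar $s$ and the coordinates of $b$ are uniform on $[-\omega/\sqrt n,\omega/\sqrt n]$. The $\xi_j$, $j\in J_k$, are uniform on $[-\omega/n,\omega/n]$. If $k\in J$, we set $\xi_k=0$.

**LEMMA 3.5 (Minorization).** *Fix $\epsilon\in(0,1)$. There are constants $C,C_2\ge1$ such that, if $|\theta|\le R+1$, $w(\theta)\ge\delta$ and $\omega\le\delta/C_2$, then*

$$Q_k(\theta,\cdot)\ge C^{-1}\omega^{2d}e^{-(1+\epsilon)\Gamma_k(\theta)}\,\nu_k\{h:\theta\oplus h\in\cdot\}.$$

PROOF. The density of $z^i$ is at most $C/\delta$. On the part of its interval within distance one of a finite endpoint, it is at least $C^{-1}$. By (A1), the latter bound gives

$$\mathsf P(z_j^+-z_j^->x)\le2e^{-nx/C}\qquad(0<x\le1). \tag{3.5}$$

For suitable constants, each of the following events has probability at least $7/8$.

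- Both $X^t\zeta$ and $|\zeta|^2$ are within $C\sqrt n$ of their means. This follows from Chebyshev's inequality.
- All $z_j^+-z_j^-$ are at most $C/n$. This follows from (3.5).
- No $z^i$ is within $2(R+1)\omega/n$ of an endpoint of its interval. The probability of failure is at most $C\omega/\delta$.

Fix $z$ in their intersection. Completing the square gives

$$\hat b=\beta-A^{-1}(X^t\zeta+\beta),\qquad\min S=|\zeta|^2+|\beta|^2-|A^{1/2}(\hat b-\beta)|^2. \tag{3.6}$$

Thus $\hat b=\beta-\mu+O(n^{-1/2})$ and $\min S=n\sigma^2+O(\sqrt n)$. By (3.1), $W(\theta^*,z)=\min S+\chi^2_p+|\alpha^*|^2$. So with conditional probability at least $1/2$, we have $W(\theta^*,z)=n\sigma^2+O(\sqrt n)$. Fix such a $\theta^*$.

The proposal equals $\theta\oplus(sv_k+\xi,b)$, where

$$s=\log\gamma,\qquad b=\beta'-\beta,\qquad\xi_j=\log\frac{\alpha_j'}{\gamma\alpha_j}.$$

We bound the density of these variables on the box defining $\nu_k$.

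By Stirling's formula, $s$ has density at least $C^{-1}\sqrt n\,e^{-N\psi(v)/2}$, where $v=e^{2s}W(\theta^*,z)/N=\sigma^2+O(n^{-1/2})$. Since $\sqrt\psi$ is locally Lipschitz on $(0,\infty)$,

$$\sqrt{N\psi(v)}\le\sqrt{n\psi(\sigma^2)}+C.$$

Given $\gamma$, the variables $b$ and $\xi_j$ are independent, and $\beta'\sim N(\gamma\hat b,A^{-1})$. On the box, $\beta+b-\gamma\hat b=\mu+O(n^{-1/2})$. Hence $b$ has density at least $C^{-1}n^{p/2}e^{-(|X\mu|+C)^2/2}$.

Finally, $\alpha'_j/\gamma$ has density at least $n/C$ on $[z_j^-,z_j^+]$. By the third event, this interval contains $\alpha_je^{\xi_j}$ whenever $|\xi_j|\le\omega/n$. So $\xi_j$ has density at least $n\delta/C$ there.

Multiply these bounds and use $(x+C)^2\le(1+\epsilon)x^2+C'$. Multiplying also by the volume of the box gives the minorization constant

$$C^{-1}\omega^{p+1}(\omega\delta)^{|J_k|}e^{-(1+\epsilon)\Gamma_k(\theta)}.$$

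The claim follows since $\delta\ge\omega$ and $p+1+2|J_k|\le2d$. $\square$

### 3.5. Error bounds and local consistency

The segment argument below is a continuous form of the canonical path method; see Yuen (2000).

**LEMMA 3.6.** *The kernel $K$ satisfies (2.1) with $a=1-\eta/2$ and $b=1-\eta/4$.*

PROOF. Fix $t\ge1$ and a bounded $f$. No constant below depends on $t$ or $f$. Put

$$\epsilon=\frac\eta{8d+10},\qquad\delta=\delta_0e^{-\epsilon t/3},\qquad\omega=\omega_0e^{-\epsilon t},\qquad\rho=\frac\omega{\sqrt n},$$

with small constants $\delta_0$ and $\omega_0$.

*Step 1: short moves are accepted.* By (3.3), for $n\ge3/(\lambda\epsilon)$ we can choose $\delta_0$ so that $w\ge2\delta$ on $\Theta_t$. Choose $C_3$ so that $|\theta\oplus h-\theta|\le C_3\rho$ whenever $|\theta|\le R$ and $|h|_\infty\le2c\rho$.

Let $\mathcal N$ be the closed $C_3\rho$-neighborhood of $\Theta_t$, which is convex. For small $\omega_0$, we have $\omega\le\delta/C_2$, and on $\mathcal N$ we have $|\theta|\le R+1$ and $w(\theta)\ge\delta$.

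On $\mathcal N$, (3.2) gives $|\theta-\theta^\circ|\le C\sqrt{t/n}$. All category probabilities are at least $\delta/C$ there, so $\|\nabla^2\ell_k\|\le Cn\delta^{-2}$. With (A4), this gives $|\nabla\ell_k|\le C\delta^{-2}\sqrt{nt}$. Hence, between points of $\mathcal N$ at distance at most $2C_3\rho$, the functions $\ell_k$ and $H$ change by at most

$$C\delta^{-2}\sqrt t\,\omega\le C.$$

Proposals between such points are therefore accepted with probability at least $C^{-1}$. Also $H\le t+C$ on $\mathcal N$, so $\Gamma_k\le(1-\eta)t+C$ there by Lemma 3.4.

*Step 2: the submodels together control all directions.* Take independent $h_k\sim\nu_k$ for $k=2,\dots,c$. For $\theta\in\Theta_t$, put $\theta_{(1)}=\theta$ and $\theta_{(k)}=\theta_{(k-1)}\oplus h_k$. All these points lie within $C_3\rho$ of $\theta$.

For fixed increments, the map $\theta\mapsto\theta_{(k-1)}$ has Jacobian bounded above and below, and it changes $\pi$ by a bounded factor. It therefore sends $\pi|_{\Theta_t}$ to a measure at most $C\pi$. Step 1 and Lemma 3.5 give

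$$\int_{\Theta_t}E\big(f(\theta_{(k)})-f(\theta_{(k-1)})\big)^2\pi(d\theta)\le C\omega^{-2d}e^{(1-\eta+\epsilon)t}\mathcal E(f).$$

By Cauchy-Schwarz, the same bound holds for $f(\theta_{(c)})-f(\theta)$.

The vectors $v_2,\dots,v_c$ span $\mathbb R^J$, since $v_c-v_k=e_k$. Without its $\xi$ terms, $\sum_kh_k$ is thus a fixed surjective linear image of a uniform variable on a centered cube of side $2\rho$. Its density is at least $C^{-1}\rho^{-d}$ on a centered cube of side $\rho/C$. The independent $\xi$ terms are $O(\rho/\sqrt n)$, so the bound survives on a cube of half that side.

Changing variables, $\theta_{(c)}$ has density at least $C^{-1}\rho^{-d}$ on the Euclidean ball about $\theta$ of radius $\rho'=\delta\rho/C$. Therefore

$$\int_{\Theta_t}\int_{|h|\le\rho'}(f(\theta+h)-f(\theta))^2\,dh\,\pi(d\theta)\le C\rho^d\omega^{-2d}e^{(1-\eta+\epsilon)t}\mathcal E(f). \tag{3.7}$$

*Step 3: paths in $\Theta_t$.* Let $T=\lceil\operatorname{diam}(\Theta_t)/\rho'\rceil$. Then $T\le C\sqrt t/(\delta\omega)\le C\omega^{-2}$.

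For $\theta,\theta'\in\Theta_t$, put $h=(\theta'-\theta)/T$ and $\theta^{[i]}=\theta+ih$, which lies in $\Theta_t$ for $0\le i\le T$. Then

$$(f(\theta')-f(\theta))^2\le T\sum_{i<T}\big(f(\theta^{[i]}+h)-f(\theta^{[i]})\big)^2.$$

Log-concavity gives $\pi(\theta)\pi(\theta')\le(\sup\pi)\,\pi(\theta^{[i]})$, and $d\theta\,d\theta'=T^d\,d\theta^{[i]}dh$.

Let $\bar f$ be the posterior mean of $f$ conditional on $\Theta_t$. We integrate over $\Theta_t\times\Theta_t$ and use (3.7), $\pi(\Theta_t)\ge C^{-1}$ and $\rho^d\sup\pi\le C$. This gives

$$\int_{\Theta_t}(f-\bar f)^2d\pi\le CT^{d+2}\omega^{-2d}e^{(1-\eta+\epsilon)t}\mathcal E(f)\le Ce^{(1-\eta/2)t}\mathcal E(f), \tag{3.8}$$

because $(4d+5)\epsilon=\eta/2$.

*Step 4: large parameters.* Run (a)-(d) for $k=c$ from any $\theta\in\Theta$. This proposal is always accepted. By (3.1),

$$|\gamma z+X\beta'|^2\le\gamma^2W(\theta^*,z)+\chi_p^2,$$

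and the right side has mean $n+d+p\le2n$. Condition (A3) and Markov's inequality give $Q_c(\theta,\{|\theta'|\le R\})\ge1/2$. Using $\pi Q_c=\pi$, we obtain

$$\operatorname{Var}f\le2\iint_{|\theta'|\le R}(f(\theta)-\bar f)^2\pi(d\theta)Q_c(\theta,d\theta')\le C\mathcal E(f)+4\int_{|\theta|\le R}(f-\bar f)^2d\pi.$$

The last integral is at most the left side of (3.8) plus $4\|f\|_\infty^2\pi(H>t)$. The tail bound of Lemma 3.3 completes the proof. $\square$

**THEOREM 3.1.** *Assume the setting of Subsection 3.1.*

(i) *For every $\theta^\circ\in\Theta$ there is $\kappa=\kappa(\theta^\circ,G,c)>1$ with the following property. For each $q\in(2\kappa/(\kappa-1),\infty]$ there is a $P_{\theta^\circ}$-tight sequence $C_n$ such that, simultaneously for all $m,M\ge1$ and all $f\in L^q(\pi)$,*

$$\operatorname{Var}(K^mf)\le C_nm^{-\kappa}\|f\|_\infty^2,\qquad\frac{\operatorname{Var}f}M\le\mathrm{MSE}_M(f)\le\frac{C_n}M\|f\|_q^2.$$

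(ii) *There is a $P_n$-tight sequence $C_n$ such that, simultaneously for all $M\ge1$ and all $|f|\le1$,*

$$\mathrm{MSE}_M(f)\le\frac{C_n}M,\qquad\mathrm{MSE}^\dagger_M(f)\le C_n\Big(\frac1M+\frac Mn\Big).$$

PROOF. Put $\kappa=(1-\eta/4)/(1-\eta/2)$, which does not depend on $B$. On the event (A1)-(A4), Lemmas 2.1, 3.1 and 3.6 give (i) with a deterministic constant for all large $n$. Letting $B\to\infty$ gives tightness.

For (ii), let $V_n=\sup_M\sup_{|f|\le1}M\cdot\mathrm{MSE}_M(f)$. This is a function of the data alone, and by (i) it is tight under every $P_{\theta^\circ}$. Integrating over the prior, the reverse Fatou lemma and dominated convergence show that it is $P_n$-tight. By Lemma 3.2, $n\mathcal D$ is $P_n$-tight as well. Now apply Lemma 2.3. $\square$

**COROLLARY 3.1.** *In the same setting, $K$ is locally consistent. For $K^\dagger$ started from $\pi$, the defining convergence holds for every $M_n\to\infty$ with $M_n=o(n)$. Both procedures are locally non-degenerate.*

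PROOF. Local consistency requires the error of the average to be $o_{P_n}(1)$ for $f(\theta)=F(\sqrt n(\theta-\hat\theta_n))$. Here $F$ is continuous with compact support and $\hat\theta_n$ is the centering estimator. Theorem 3.1 (ii) applies to all bounded $f$, including those depending on the data. This proves the first two claims, and also their versions for any $\varphi(\theta)$ with $\varphi\in C^1(\Theta)$.

The proof of Proposition 2.3 of Kamatani (2014c) shows that consistency and degeneracy can coexist only if the dispersion of the rescaled posterior tends to zero. It uses only $\theta_0\sim\pi$, tightness of the rescaled posterior, and a sufficiently slowly diverging $M_n$. It therefore applies to both kernels, and its conclusion is local non-degeneracy. $\square$

*Remark 2.* By the moment bound in Lemma 3.3, part (i) applies to the coordinates of $\sqrt n(\theta-\theta^\circ)$. Thus $K$ estimates the posterior mean with mean squared error $O_P(1/(nM))$.

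*Remark 3.* An initial law bounded by $w_n\pi$ multiplies the upper error bounds by at most $w_n$. By the proof of Lemma 3.3, $w_n$ is tight for the uniform law on a ball of radius $n^{-1/2}$ about any $\sqrt n$-consistent estimator.

## 4. Absence of a uniform spectral gap

In this section $c\ge4$, and the first coordinate of $x$ is identically one. We construct regions that PX-DA leaves only slowly and in which nearly all other proposals are rejected. For lower bounds based on such sets, see Andrieu *et al.* (2022b).

Let $\mathcal I_k$ be the Fisher information of $\mathcal M_k$ at $\theta^\circ$, regarded as a $d\times d$ matrix. Put $\mathcal I=\mathcal I_c$, $D_k=\mathcal I-\mathcal I_k$ and $\Sigma=\int xx^tG(dx)$. Let $V$ be the span of $\theta^\circ$ and the $\beta$ directions.

Since $|J|\ge2$, we can fix non-zero numbers $g_k$, $k\in J$, with sum zero. Define

$$u_*=\mathcal I^{-1}\big((g_k/\alpha_k^\circ)_{k\in J},0\big),$$

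$$T_ku=u-\tfrac12\big((\theta^\circ)^t\mathcal I_ku\big)(\theta^\circ-\alpha^\circ_ke_k)-\big(0,\Sigma^{-1}(\mathcal I_ku)_\beta\big).$$

Then $v^t\mathcal Iu_*=0$ for all $v\in V$. Let $\mathcal O$ be the set of $\theta^\circ$ such that

$$(T_ku_*)^tD_k(T_ku_*)>u_*^tD_ku_*\qquad\text{for every }k\in J. \tag{4.1}$$

**LEMMA 4.1.** *The set $\mathcal O$ is open. It contains every $\theta^\circ\in\Theta$ with $\beta^\circ=(\beta_1^\circ,0,\dots,0)$ and $\alpha_{c-1}^\circ+\beta_1^\circ\le-1$.*

PROOF. Openness follows from continuity. Take $\theta^\circ$ as stated. Let $e_0$ be the intercept direction, let $\mathcal L$ be the span of $e_0$ and the $e_j$, $j\in J$, and put $\bar x=\int xG(dx)$.

At $\theta^\circ$ the category probabilities $P_j$ do not depend on $x$, and $\nabla_\beta P_j$ is a constant multiple of $x$. So $\mathcal I$ maps $\mathcal L$ into the space of vectors whose $\beta$ part is a multiple of $\bar x$. The two spaces have equal dimension, so the map is onto, and $u_*\in\mathcal L$.

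The matrix $D_k$ is the information in the choice between categories $k$ and $k+1$. Let $l=\int\nabla\log(P_k/P_{k+1})\,dG$ and $\varpi=P_kP_{k+1}/(P_k+P_{k+1})$. Then

$$D_ku=\varpi(l^tu)l\quad(u\in\mathcal L),\qquad l_\beta=(l^te_0)\bar x.$$

Since $\mathcal I_ke_k=0$, we have $e_k^tD_ku_*=g_k/\alpha_k^\circ\ne0$, and so $l^tu_*\ne0$.

For $v\in V$ we have $v^t\mathcal I_ku_*=-v^tD_ku_*$. Also $(0,\Sigma^{-1}\bar x)=e_0$. Hence $T_ku_*\in\mathcal L$ and

$$\frac{l^tT_ku_*}{l^tu_*}=1+\frac\varpi2(l^t\theta^\circ)(l^t\theta^\circ-\alpha_k^\circ l^te_k)+\varpi(l^te_0)^2.$$

As $l^te_k>0$, it suffices to show that $l^t\theta^\circ<0$. The ratio then exceeds one, which is (4.1).

Put $\tau_j=\alpha_j^\circ+\beta_1^\circ$, and let $m_j$ be the second moment of $N(0,1)$ truncated to $(\tau_{j-1},\tau_j]$. Differentiating along the ray through $\theta^\circ$ gives $l^t\theta^\circ=m_{k+1}-m_k$. For $k<c-1$ this is negative, because both intervals lie on the negative half-line. For $k=c-1$, we have $m_{c-1}\ge1$ and

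$$m_c=1+\frac{\tau_{c-1}\Phi'(\tau_{c-1})}{1-\Phi(\tau_{c-1})}<1.\qquad\square$$

**PROPOSITION 4.1.** *Assume the setting of Subsection 3.1, with $c\ge4$ and an intercept, and let $\theta^\circ\in\mathcal O$. There is a $P_{\theta^\circ}$-tight sequence $C_n$ such that*

$$\operatorname{gap}(K)\le C_n\frac{\log n}n,\qquad\sup_{|f|\le1}\operatorname{Var}(K^mf)\ge C_n^{-1}m^{-C_n}\quad\Big(1\le m\le\frac n{C_n\log n}\Big).$$

PROOF. Work on (A1)-(A4), with the same convention for constants. With probability tending to one, $-n^{-1}\nabla^2\ell_k(\theta^\circ)$ and $n^{-1}X^tX$ are also within $n^{-1/3}$ of $\mathcal I_k$ and $\Sigma$.

Write $u=\sqrt n(\theta-\theta^\circ)$. Third derivatives are $O(n)$ near $\theta^\circ$. Hence, uniformly for $|u|\le\log^2n$,

$$\frac{\nabla\ell_k(\theta)}{\sqrt n}=-\mathcal I_ku+O(1),\qquad\ell_k(\theta)-\ell_k(\theta^\circ)=Z_k^tu-\tfrac12u^t\mathcal I_ku+o(1), \tag{4.2}$$

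with $|Z_k|\le B$. On $|u|\le\log n$, the posterior density of $u$ is thus within constant factors of that of $N(\mathcal I^{-1}Z_c,\mathcal I^{-1})$. By Lemma 3.3, the remaining mass is at most $Ce^{-(\log n)^2/C}$.

*A test function.* Let $L_0\le L\le(\log n)^{2/3}$, with $L_0$ a large constant. Put $\Psi(\theta)=\sqrt n\,\alpha/\alpha_{c-1}$ and

$$f(\theta)=\big(1-L|\Psi(\theta)-\Psi(\theta^\circ+Lu_*/\sqrt n)|\big)_+,\qquad\mathcal A=\{f>0\}.$$

Decompose $u=u'+u''$, where $u'\in V$ and $u''$ is $\mathcal I$-orthogonal to $V$. Under the normal approximation these components are independent, with bounded means.

The derivative of $\alpha/\alpha_{c-1}$ at $\theta^\circ$ has kernel $V$. Within $|u|\le\log n$, it follows that

$$\{|u''-Lu_*|\le1/(CL)\}\subset\{f\ge\tfrac12\}\subset\mathcal A\subset\{|u''-Lu_*|\le C/L\}.$$

The normal density of $u''$ varies by a bounded factor on the last set, and is at least $e^{-CL^2}$ there. The mass of $|u|>\log n$ is negligible in comparison. For large $L_0$ we also have $\pi(\mathcal A)\le1/2$. Consequently

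$$\operatorname{Var}f\ge\tfrac12\pi(f^2)\ge C^{-1}\pi(\mathcal A)\ge e^{-CL^2}. \tag{4.3}$$

For fixed $\epsilon\in(0,1)$ and large $L_0$, the normal tail of $u'$ gives

$$\pi(\mathcal A\cap\{|u-Lu_*|>\epsilon L\})\le Ce^{-\epsilon^2L^2/C}\pi(\mathcal A). \tag{4.4}$$

We now start from a point with $|u-Lu_*|\le\epsilon L$.

*The move $k=c$.* The function $\Psi$ is scale invariant, and both $\alpha_j$ and $\alpha'_j/\gamma$ lie in $[z_j^-,z_j^+]$. By (3.5),

$$\mathsf E(f(\theta')-f(\theta))^2\le\mathsf E\min\Big\{1,\ CL^2n\max_j(z_j^+-z_j^-)^2\Big\}\le CL^2/n.$$

*The moves $k\in J$.* Differentiating the likelihood in location and in scale gives

$$\mathsf EX^t\zeta=-\nabla_\beta\ell_k(\theta),\qquad\mathsf E|\zeta|^2=n-\theta^t\nabla\ell_k(\theta).$$

Put $x=\epsilon L$, and take $L_0\ge1/\epsilon$. By Bernstein's inequality and (3.5), the following hold outside an event of probability $Ce^{-x^2/C}$:

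- $X^t\zeta$, $|\zeta|^2$ and the $\chi_N^2$ variable in (c) are within $x\sqrt n$ of their means;
- the standard normal vectors used to draw $\beta$ in (b) and (d) have norm at most $x$;
- all $z_j^+-z_j^-$ are at most $n^{-3/4}$.

In that case (3.6) gives $W(\theta^*,z)=|\zeta|^2+O(L^2)$. Together with (4.2), it yields

$$\sqrt n(\hat b-\beta)=-\Sigma^{-1}(\mathcal I_ku)_\beta+O(x),\qquad\sqrt n(\gamma-1)=-\tfrac12(\theta^\circ)^t\mathcal I_ku+O(x).$$

The proposal thus has local coordinate $T_ku+O(x)=LT_ku_*+O(\epsilon L)$. By (4.2), its log acceptance ratio is

$$-\frac{L^2}2\big\{(T_ku_*)^tD_k(T_ku_*)-u_*^tD_ku_*\big\}+O(\epsilon L^2+L).$$

Choose $\epsilon$ small and then $L_0$ large. By (4.1), this is at most $-L^2/C$. The probability of an accepted move is therefore at most $Ce^{-L^2/C}$.

*Conclusion.* Since $f$ vanishes off $\mathcal A$, reversibility gives

$$\mathcal E(f)\le\int_{\mathcal A}\pi(d\theta)\int(f(\theta')-f(\theta))^2K(\theta,d\theta').$$

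Combining the two kinds of move with (4.3) and (4.4), we obtain

$$\frac{\mathcal E(f)}{\operatorname{Var}f}\le C_4\Big(\frac{L^2}n+e^{-L^2/C_4}\Big).$$

The choice $L^2=C_4\log n$ proves the bound on the gap.

For the second claim, take $L^2=L_0^2+C_4\log m$, enlarging $L_0$ if necessary. For $m\le n/(C\log n)$ the ratio is then at most $1/(4m)$. The spectral theorem and $s^{2m}\ge1-2m(1-s)$ on $[0,1]$ give $\operatorname{Var}(K^mf)\ge\frac12\operatorname{Var}f$. Now use (4.3), and let $B\to\infty$. $\square$

## 5. Discussion

Theorem 3.1 and Proposition 4.1 describe two sides of the same mechanism. The reversible procedure can be held for a long time in regions of small posterior mass, and this closes its spectral gap. By Lemma 3.4, however, the cost of leaving such regions grows with a strictly smaller exponent than that with which their mass decays. Autocovariances of bounded functions thus remain summable uniformly in $n$, and the number of iterations needed for a given accuracy does not grow with the sample size.

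Some questions remain. We have not bounded the error of the original kernel $K^\dagger$ usefully for runs of length comparable to $n$ or longer, so step (d) should be included in such runs. The constants depend on $c$, $p$ and the true parameter, and the best exponent $\kappa$ is not determined. Correct specification is used in Lemma 3.4, where the conditional likelihoods $r_k$ and the merged models must favor the same parameter. The results make no claim for misspecified models.
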